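# A Short Proof of the Regret Bound for Contextual Combinatorial Sleeping Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CLFC algorithm combines LinUCB with virtual queues to learn in contextual combinatorial sleeping bandits under fairness constraints. Existing analyses of such algorithms import a self-normalized concentration inequality. We give a short, self-contained proof of the regret bound of CLFC that uses one least-squares identity instead. The expectation of this identity controls the estimation error on both the arms played by the algorithm and those played by the oracle. The result is a time-average regret of at most $\frac{N}{2V}+\omega_{max}\sqrt{Nm/T}\,(3\beta+\alpha\sqrt{2\gamma})$, where $\alpha$ is the exploration parameter and $\beta^2,\gamma=O(d\log T)$. We recover the original bound with all its constants, for every $\alpha$ with the confidence property used in the original proof. The same identity establishes that property for an explicit $\alpha$. We also show that the original bound is false if the property is dropped.**

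***Index Terms*—Contextual Bandits, Sleeping Bandits, Fairness, Lyapunov Drift, Recursive Least Squares**

## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among arms with unknown rewards and must learn while earning. Applications often add further requirements: several arms are played at once, some arms are temporarily unavailable, and each arm is owed a minimum share of the rounds. The work [1] studies these requirements when rewards depend linearly on observed contexts. It extends the context-free model of [2] and proposes the CLFC algorithm, which is built from LinUCB [3] and Lyapunov optimization [4].

The main theorem of [1], its Theorem 2, bounds the time-average regret of CLFC. The proof introduces an auxiliary policy and four error terms, and it delegates the statistical work to [5] and [6]. A complete account therefore also includes the self-normalized martingale inequality of [5], with its Gaussian mixture and stopping-time arguments.

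In this paper, we show that this machinery is unnecessary. We treat the estimation error in the same way as the queues, by computing the one-step drift of a quadratic function and summing over time. One expectation and the Cauchy–Schwarz inequality then give the regret bound. No result from the bandit, queueing or concentration literature is invoked.

One point about the statement needs care. The proof in [1] uses, in its equation (39), that each confidence interval fails with probability less than $\delta/T$. The value $\alpha=1+\sqrt{\ln(2/\delta)/2}$ suggested in [1] does not ensure this, and with that value the theorem is false (Appendix A). We prove the theorem for every $\alpha$ that satisfies a weaker, one-sided form of that equation. We also prove this condition for an explicit range of $\alpha$, in which no confidence assumption remains.

Section II reviews earlier analyses. Sections III and IV recall the model and the algorithm. Section V contains the whole proof, and Section VI concludes.

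## II. Related Work

The combination of upper confidence bounds and virtual queues for fairness constraints was analyzed in [2], following [4]. For linear rewards, the closest analyses are [1] and [7]. The latter treats general constraints, with one action per round and a truncated index. Both add a queue drift argument to the confidence ellipsoids of [5], and this is the simplest earlier route to the theorem that we know. We keep the standard queue drift argument and replace the rest.

Another line of work reduces contextual bandits to online regression [8], also under long-term constraints [9], [10]. These analyses use cumulative squared prediction error, as we do. However, they concern randomized inverse-gap-weighting algorithms and do not cover CLFC.

Our tools are classical. The least-squares recursion appears in Lai and Wei [11], and [12] combined it with Freedman's inequality to build confidence sets for bandits. The determinant estimate is the usual elliptical potential argument [5], [12]. Absorbing a martingale into a negative quadratic term is the idea behind online-to-confidence-set conversions [13]; see also [14]. Our contribution is the observation that the *expectation* of the recursion already bounds both error terms in the regret of CLFC. Its negative drift handles the played arms, and its terminal value handles the oracle's arms.

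Finally, it is known that LinUCB can fail when its exploration parameter is too small [15], and that adaptive sampling biases least squares [16, Ch. 20]. Appendix A adapts these two phenomena to the model of [1].

## III. Problem Formulation

### A. Model and Fairness Constraints

There are $N$ arms with weights $\omega_a\in[0,\omega_{max}]$. In round $t=0,\dots,T-1$, the player sees the set $M_t$ of available arms. The player then picks a *feasible* set $U_t$, meaning that $U_t\subseteq M_t$ and $|U_t|\le m$, where $m\le N$. Let $y_{t,a}$ be the indicator of $a\in U_t$. Fairness asks that arm $a$ be played in a long-run fraction at least $f_a\in[0,1]$ of the rounds.

### B. Contextual Information

Before choosing, the player sees contexts $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|\le L\le1$. The reward of arm $a$ is
$$r_{t,a}=\mu_{t,a}+\eta_{t,a}\in[0,1],\qquad \mu_{t,a}=x_{t,a}^\top\theta_a,$$
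where $\theta_a$ is unknown and $\|\theta_a\|\le S$. Let $\mathbb E_t$ denote expectation given everything that precedes the rewards of round $t$, including that round's contexts and selections. The noise is $R$-sub-Gaussian for some $R>0$:
$$\mathbb E_t[\exp(c\,\eta_{t,a})]\le \exp(c^2R^2/2)\quad\text{for all }c\in\mathbb R. \tag{1}$$
Expanding at $c=0$ gives $\mathbb E_t[\eta_{t,a}]=0$ and $\mathbb E_t[\eta_{t,a}^2]\le R^2$. In particular, $\mu_{t,a}\in[0,1]$ and $|\eta_{t,a}|\le1$.

### C. Regret

The oracle knows all $\theta_a$ and picks feasible sets $U_t^*$, with indicators $y^*_{t,a}$. We make explicit the property on which [1, Eq. (23)] relies:
$$U_t^*\text{ is independent of the history before round }t,\qquad \mathbb E[y^*_{t,a}]\ge f_a. \tag{2}$$
Our result holds against every such oracle. Writing $\sum_{t,a}$ for the sum over all rounds and arms, the time-average regret is
$$R_A(T)=\frac1T\,\mathbb E\sum_{t,a}\omega_a\mu_{t,a}(y^*_{t,a}-y_{t,a}). \tag{3}$$

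*Remark.* Condition (2) costs nothing when the states $z_t=(M_t,(x_{t,a})_a)$ are drawn independently of the past from a fixed law. Take any oracle $U^\circ_t$ that meets the fairness constraints in expectation over the $T$ rounds, even one that sees all states in advance. Let $\tau$ be an independent, uniformly random round. In round $t$, draw $U_t^*$ afresh from the conditional law of $U^\circ_\tau$ given $z_\tau$, evaluated at the current state. This oracle has the same expected reward and satisfies (2).

## IV. The CLFC Algorithm

For each arm, CLFC maintains
$$A_{t,a}=\lambda I_d+\sum_{s<t}y_{s,a}x_{s,a}x_{s,a}^\top,\qquad b_{t,a}=\sum_{s<t}y_{s,a}r_{s,a}x_{s,a},\qquad \hat\theta_{t,a}=A_{t,a}^{-1}b_{t,a}.$$
Algorithm 1 of [1] takes $\lambda=1$, and we allow any $\lambda\ge1$. Given $\alpha\ge0$ and $V>0$, and starting from $Q_{0,a}=0$, the algorithm sets
$$p_{t,a}=x_{t,a}^\top\hat\theta_{t,a}+\alpha\sqrt{x_{t,a}^\top A_{t,a}^{-1}x_{t,a}}, \tag{4}$$
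$$U_t\in\arg\max_{U\text{ feasible}}\ \sum_{a\in U}(Q_{t,a}+V\omega_ap_{t,a}), \tag{5}$$
$$Q_{t+1,a}=\max[Q_{t,a}+f_a-y_{t,a},\,0]. \tag{6}$$

**The bound to be proved.** Theorem 2 of [1] asserts that
$$R_A(T)\le\frac N{2V}+\omega_{max}\frac{N\delta}T+\omega_{max}\sqrt{\frac{Nm}T}\Big(4\sqrt{\bar\gamma}\,\bar\beta+\alpha\sqrt{2\bar\gamma}\Big), \tag{7}$$
where
$$\bar\gamma=d\log\Big(\lambda+\frac{TL}d\Big),\qquad \bar\beta=\sqrt\lambda\,S+R\sqrt{2\log\frac1\delta+d\log\Big(1+\frac{TL}{\lambda d}\Big)}.$$

**The exploration parameter.** We call $\alpha$ *valid* if
$$\Pr[p_{t,a}<\mu_{t,a}]\le 1/T\quad\text{for all }t<T\text{ and all }a. \tag{8}$$
Equation (39) of [1] implies (8). It is attributed there to [6, Lemma 1], but that lemma requires the rewards to be independent given the selected contexts, which CLFC does not guarantee. We establish (8) directly.

## V. Theoretical Results

We use three constants:
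$$\gamma=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad \beta=\sqrt{\lambda S^2+R^2\gamma},\qquad \alpha_0=\sqrt{\lambda S^2+\gamma+2R^2\log T}.$$
For each round and arm, with the subscripts $t,a$ omitted, define
$$e=x^\top(\hat\theta-\theta),\qquad w=x^\top A^{-1}x,\qquad W=(\hat\theta-\theta)^\top A(\hat\theta-\theta).$$
By (4), the Cauchy–Schwarz inequality and $\lambda\ge1\ge L$, respectively,
$$p-\mu=e+\alpha\sqrt w,\qquad e^2\le wW,\qquad w\le1. \tag{9}$$
For fixed $T$, all these variables are bounded, so every expectation below is finite.

### A. Drift of the Estimation Error

**Lemma 1.** *Fix an arm and omit its subscript. For every $t\le T$:*

*(a)* $\sum_{s<t}y_sw_s\le2\gamma$;

*(b)* $\mathbb E[W_t]+\frac12\,\mathbb E\sum_{s<t}y_se_s^2\le\beta^2$;

*(c)* $\Pr[W_t>\alpha_0^2]\le1/T$.

*Proof.* (a) Each play multiplies $\det A$ by $1+w$. The AM–GM inequality for the eigenvalues gives $\det A_t\le(\lambda+TL^2/d)^d$. Hence
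$$\sum_{s<t}\frac{y_sw_s}{1+w_s}\le\sum_{s<t}y_s\log(1+w_s)=\log\frac{\det A_t}{\lambda^d}\le\gamma, \tag{10}$$
and (a) follows from $1+w_s\le2$.

(b) Put $\xi=b-A\theta$, so that $W=\xi^\top A^{-1}\xi$ and $e=x^\top A^{-1}\xi$. A play replaces $\xi$ by $\xi+\eta x$. By the Sherman–Morrison formula, it replaces $A^{-1}$ by $A^{-1}-A^{-1}xx^\top A^{-1}/(1+w)$. It therefore changes $W$ by
$$2e\eta+w\eta^2-\frac{(e+w\eta)^2}{1+w}=\frac{w\eta^2+2e\eta-e^2}{1+w}.$$
Summing over the plays gives the identity
$$W_t=\lambda\|\theta\|^2+\sum_{s<t}\frac{y_sw_s}{1+w_s}\,\eta_s^2+\sum_{s<t}y_s\frac{2e_s\eta_s-e_s^2}{1+w_s}. \tag{11}$$
Take expectations. The terms linear in $\eta_s$ vanish, and the first sum contributes at most $R^2\gamma$ by (10). Since $1+w_s\le2$, this proves (b).

(c) Put $v_s=y_se_s/(1+w_s)$ and $Z_t=\sum_{s<t}(2v_s\eta_s-v_s^2)$. We have $\eta_s^2\le1$ and $v_s^2\le y_se_s^2/(1+w_s)$, so (10) and (11) give $W_t\le\lambda S^2+\gamma+Z_t$. Applying (1) with $c=v_s/R^2$, one round at a time, gives $\mathbb E[\exp(Z_t/(2R^2))]\le1$. By Markov's inequality, $\Pr[Z_t>2R^2\log T]\le1/T$. □

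### B. Regret Upper Bound

**Theorem 1.** *Every $\alpha\ge\alpha_0$ is valid. For every valid $\alpha$, CLFC satisfies*
$$R_A(T)\le\frac N{2V}+\omega_{max}\sqrt{\frac{Nm}T}\,\big(3\beta+\alpha\sqrt{2\gamma}\big), \tag{12}$$
*and (7) holds for every $\delta\in(0,1]$.*

*Proof.* By (9), $p<\mu$ forces $W>\alpha^2$. The first claim thus follows from Lemma 1(c). Now let $\alpha$ be any valid parameter.

*1) Queue drift.* Square (6), use $|f_a-y_{t,a}|\le1$, and then compare $U_t$ with $U_t^*$ in (5):
$$\begin{aligned}
\tfrac12\|\boldsymbol Q_{t+1}\|^2-\tfrac12\|\boldsymbol Q_t\|^2
&\le\frac N2+\sum_aQ_{t,a}(f_a-y_{t,a})\\
&\le\frac N2+\sum_aQ_{t,a}(f_a-y^*_{t,a})+V\sum_a\omega_ap_{t,a}(y_{t,a}-y^*_{t,a}).
\end{aligned}\tag{13}$$
By (2), $\mathbb E[Q_{t,a}(f_a-y^*_{t,a})]\le0$. Summed over $t$, the left side equals $\frac12\|\boldsymbol Q_T\|^2\ge0$. Hence $\mathbb E\sum_{t,a}\omega p\,(y^*-y)\le NT/(2V)$, and (3) gives
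$$T R_A(T)\le\frac{NT}{2V}+\mathbb E\sum_{t,a}\omega y\,(p-\mu)+\mathbb E\sum_{t,a}\omega y^*(\mu-p). \tag{14}$$

*2) The played arms.* We have $\sum_{t,a}y\le mT$. By (9), Cauchy–Schwarz and Lemma 1(a),(b),
$$\mathbb E\sum_{t,a}y\,|p-\mu|\le\sqrt{mT}\left(\sqrt{\mathbb E\sum_{t,a}ye^2}+\alpha\sqrt{\mathbb E\sum_{t,a}yw}\right)\le\sqrt{NmT}\,\big(\sqrt2\,\beta+\alpha\sqrt{2\gamma}\big). \tag{15}$$

*3) The oracle's arms.* The variable $W_{t,a}$ is determined before round $t$, so it is independent of $y^*_{t,a}$ by (2). Lemma 1(b) then gives $\mathbb E\sum_{t,a}y^*W\le mT\beta^2$. By (9), $(\mu-p)^+\le\sqrt W\,\mathbb I_{\{p<\mu\}}$. Cauchy–Schwarz and (8) yield
$$\mathbb E\sum_{t,a}y^*(\mu-p)^+\le\sqrt{\mathbb E\sum_{t,a}y^*W}\ \sqrt{\sum_{t,a}\Pr[p<\mu]}\le\beta\sqrt{NmT}. \tag{16}$$
Substituting (15) and (16) into (14) proves (12), since $\sqrt2+1<3$.

*4) Comparison with (7).* Since $\lambda\ge1\ge L$, we have $\gamma\le\bar\gamma$, $\beta\le\bar\beta$ and
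$$\bar\gamma\ge\log(1+TL)\ge\min(1,TL)\log2.$$
If $TL\ge1$, then $4\sqrt{\bar\gamma}>3$, so (12) implies (7). If $TL<1$, the last term of (7) is at least $\omega_{max}m\sqrt L\,S$, while trivially $R_A(T)\le\omega_{max}mLS$. □

*Remark.* For a valid $\alpha$, the proof uses only the first two conditional moments of the noise. It never requires the estimates to be accurate in all rounds simultaneously, so it needs no stopping time, maximal inequality or Gaussian mixture. The bound (12) also removes the term $N\delta/T$ from (7) and replaces $4\sqrt{\bar\gamma}\,\bar\beta=O(d\log T)$ by $3\beta=O(\sqrt{d\log T})$. With $\alpha=\alpha_0$, the regret is $\frac N{2V}+O(d\log T\sqrt{Nm/T})$, which is the rate announced in [1].

### C. Fairness Constraint Satisfaction

The terms discarded from (13) also control the queues. Let $\Delta_T$ be the second term of (12), and let $B=\frac N2+Vm\omega_{max}$. Suppose that $\alpha$ is valid and that some oracle satisfies (2) with $f_a+\phi$ in place of $f_a$, where $\phi\ge0$. Summing (13) and using (15), (16) and $\mu\in[0,1]$, we obtain
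$$\frac{\mathbb E\|\boldsymbol Q_T\|^2}{2T}+\frac\phi T\sum_{t,a}\mathbb E[Q_{t,a}]\le B+V\Delta_T.$$
For $\phi>0$, the average backlog is therefore at most $(B+V\Delta_T)/\phi$. When $\alpha=\alpha_0$ is tuned to the horizon, this tends to the constant $B/\phi$ of [1, Theorem 1].

Moreover, (6) gives $Q_{T,a}\ge Tf_a-\sum_ty_{t,a}$. So even for $\phi=0$, the expected selection fraction of arm $a$ is at least $f_a-\sqrt{2(B+V\Delta_T)/T}$.

## VI. Conclusions

We have derived the regret bound of CLFC from the drifts of two quadratic functions, one for the queues and one for the least-squares error. The argument is self-contained and recovers all constants of the original bound. It covers every exploration parameter with the confidence property used in the original proof, and it provides an explicit parameter with that property.

## VII. Appendix

Nothing in this appendix is used in the proof of Theorem 1.

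### A. The Bound Fails Without a Condition on $\alpha$

Both examples have $N=2$, $m=1$, unit weights, $\boldsymbol f=0$, $\lambda=L=S=1$, $R=1/2$ and a fixed $\delta$. The queues stay at zero, so $V$ does not affect the algorithm. The oracle always plays arm 1 and thus satisfies (2).

We use one observation twice. Suppose that an arm has a fixed unit context and a constant reward $\rho\le1$, and that $\alpha\ge1$. After $j$ plays, its index (4) is $\frac{j\rho}{j+1}+\frac{\alpha}{\sqrt{j+1}}\ge\rho$.

*1) Constant $\alpha\ge1$.* This case includes $\alpha=1+\sqrt{\ln(2/\delta)/2}$. Let $d=1$ and $x_{t,a}=1$, with both arms always available. Arm 1 has Bernoulli$(3/4)$ rewards, and arm 2 always pays $1/2$.

Put $k=\lceil4\alpha^2\rceil$. With probability $4^{-k}$, the first $k$ samples of arm 1 are all zero. Its index after $k$ plays is then $\alpha/\sqrt{k+1}<1/2$, so it is played at most $k$ times. Hence $R_A(T)\ge4^{-k-1}(1-k/T)$. The right side of (7) tends to $1/V$, so (7) fails for $V>4^{k+1}$ and large $T$.

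*2) Dimension-free $\alpha$ with $1\le\alpha=O(\sqrt{\log T})$.* This case includes $\alpha=1+\sqrt{\ln(2T/\delta)/2}$. The example uses contexts that depend on past rewards, which [1] does not exclude. Let $d=n^2$ and $T=n^5$. Let $u=(1/n,\dots,1/n)$, a unit vector, and set $\theta_1=u$ and $\theta_2=0.9u$.

In a first phase, only arm 1 is available. Each standard basis vector is shown for $n$ rounds, with Bernoulli$(1/n)$ rewards. If any of these rewards is 1, that vector is shown for $n^2$ further rounds. The phase lasts at most $2n^4$ rounds, and arm 1 is played throughout because its index is positive. Afterwards, both arms are available with context $u$ and constant rewards $1$ and $0.9$.

Since $(1-1/n)^n\ge1/4$ for $n\ge2$, each coordinate collects expected total reward at most $1+3n/4$ in the first phase. Its estimate is at most its total reward divided by $n^2$. The index of arm 1 at the start of the second phase is therefore nonnegative, with mean at most
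$$\frac34+\frac1n+\frac{\alpha}{\sqrt n}\le0.8$$
for large $n$. By Markov's inequality, this index is below $0.9$ with probability at least $1/9$, and arm 1 is then never played again. Hence $R_A(T)\ge(1-2/n)/90$. The right side of (7) is $1/V+O(\log n/\sqrt n)$, so (7) fails for $V>90$ and large $n$.

### B. A Smaller Valid Parameter for Low Noise

A scalar version of the Gaussian mixture argument in [5] replaces $\gamma$ by $R^2\gamma$ in $\alpha_0$. Consider one play, and put $q=w/(1+w)$ and $v=e/(1+w)$. The change in $W$ is $q\eta^2+2v\eta-v^2/(1-q)$. For an independent standard normal variable $g$, (1) gives
$$\mathbb E_t\exp\frac{q\eta^2+2v\eta}{2R^2}
=\mathbb E_g\mathbb E_t\exp\frac{\eta\,(v+R\sqrt q\,g)}{R^2}
\le\mathbb E_g\exp\frac{(v+R\sqrt q\,g)^2}{2R^2}
=\sqrt{1+w}\,\exp\frac{v^2}{2R^2(1-q)}.$$
Thus $\exp(W_t/(2R^2))/\sqrt{\det A_t}$ is a supermartingale, and (10) gives $\mathbb E[\exp(W_t/(2R^2))]\le\exp(\beta^2/(2R^2))$. By Markov's inequality, every $\alpha\ge\sqrt{\beta^2+2R^2\log T}$ is valid. This range contains the usual radius $\sqrt\lambda S+R\sqrt{\gamma+2\log T}$.
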